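# On the cost of factorizing constraint preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit-factorization constraint preconditioners need an easily invertible basis among the columns of the $m$ by $n$ constraint matrix $A$. We ask how cheap the best basis is, and whether any other constraint preconditioner is cheaper. Cost means the number of entries stored by a sparse LU factorization, possibly with a dense border, with no credit for numerical cancellation.

Fix $k\ge3$. If $A$ has generic nonzeros, at most $k$ in each column, and contains $d$ disjoint bases, then some basis costs $O(n+m^2d^{-2/(k-2)})$, whatever the sparsity pattern. For a random pattern of this kind, with $n=dm$ and $2\le d\le m^{1-2/k}$, the least cost over all constraint preconditioners and all pivot sequences has, with high probability, exact order $n+m^2d^{-2/(k-2)}/\ln^2d$. An implicit factorization attains this order. For the same patterns and a positive diagonal Hessian, requiring at most $m-q$ non-unit eigenvalues adds a term of exact order $q^2$, provided that $10md^{-1/3}\le q\le m$.

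## 1 Introduction

Let $H$ be a symmetric $n$ by $n$ matrix and $A$ an $m$ by $n$ matrix of rank $m<n$. We consider saddle-point systems with coefficient matrix $K_H$, solved iteratively with a constraint preconditioner $K_G$ [11], where

$$
K_H=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}
\quad\text{and}\quad
K_G=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}.
\tag{1.1}
$$

Such systems occur at each iteration of an interior-point method. Dollar, Gould and Wathen [4] show how to avoid an explicit factorization of $K_G$. They assume that some *basis* of $A$, that is, a nonsingular $m$ by $m$ sub-matrix, is easy to invert, and they justify this by the freedom available in choosing $m$ columns from $n$.

In this paper we ask how much that freedom is worth, and whether another $G$, or another factorization, could do better. Related work extends the preconditioners [3, 14] or selects the basis for its conditioning [1]. We know of no published estimate of the least cost over all bases, or over all $G$.

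In Section 2 we bound the cost of the best basis for every sparsity pattern with short columns and many disjoint bases, assuming generic values. In Section 3 we derive lower bounds that allow arbitrary $G$ and arbitrary pivots, but give no credit for cancellation. In Section 4 we find the optimal cost for random patterns, within constant factors. For diagonal $H$ we also find the cost of substantially improving the eigenvalue count of [4]. Section 5 records what remains open.

### Notation

We write $[j]=\{1,\dots,j\}$. A matrix is *generic* if its nonzeros are algebraically independent over $\mathbb Q$. A *transversal* of a square matrix is a set of nonzeros, one in each row and column. Every nonsingular matrix has a transversal, and a generic matrix with a transversal is nonsingular.

A column *meets* the rows in which it has nonzeros. For a set $C$ of columns, $\Gamma(C)$ is the set of rows that they meet, and $|\Gamma(C)|-|C|$ is the *surplus* of $C$. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $k$.

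## 2 Cheap bases

### 2.1 General considerations

After a column permutation, write $A=(A_1\ \ A_2)$ with $A_1$ a basis, and let

$$
N=\begin{pmatrix}R\\I\end{pmatrix},\qquad R=-A_1^{-1}A_2 .
$$

The columns of $N$ span the null-space of $A$. We call a symmetric $G$ *admissible* if $N^TGN$ is positive definite, as the projected conjugate-gradient method requires.

**Theorem 2.1.** [11, Thm. 2.1]. *Suppose that $G$ is admissible. Then the spectrum of $K_G^{-1}K_H$ consists of $2m$ ones and the $n-m$ eigenvalues of the pencil $(N^THN,\,N^TGN)$.*

The number of non-unit eigenvalues, counted with multiplicity, is therefore

$$
\nu(G)=\operatorname{rank}N^T(H-G)N .
$$

The simplest implicit factorization [4, §3.4.2] has

$$
G=\begin{pmatrix}0&0\\0&G_{22}\end{pmatrix},
\tag{2.1}
$$

and we shall take $G_{22}$ to be diagonal and positive definite. Then $K_G$ is a permuted block triangular matrix with diagonal blocks $A_1$, $G_{22}$ and $A_1^T$. If $H$ is diagonal and positive definite, and $G_{22}$ is its trailing block, then $\nu(G)\le m$.

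We need a measure of cost that covers both explicit and implicit factorizations. Permute the rows and columns of a nonsingular matrix $K$, independently, to the form

$$
\begin{pmatrix}M&K_{12}\\K_{21}&K_{22}\end{pmatrix},
\tag{2.2}
$$

where the *border* $K_{22}$ has order $h\ge0$, and $M$ is nonsingular and block upper triangular. A *bordered factorization* stores sparse LU factors of the diagonal blocks of $M$, and dense LU factors of $K_{22}-K_{21}M^{-1}K_{12}$. Its *size* is $h^2$ plus the number of entries in the sparse factors, with each diagonal position counted once. As usual we ignore numerical cancellation: an entry is counted if it is nonzero for a generic matrix with the pattern of $K$.

Let $f(K)$ be the least possible size. It is at least the order of $K$. Given the factors, a system involving $K$ or $K^T$ may be solved in $O(f(K)+\operatorname{nnz}(K))$ operations. Ordinary sparse LU factorization, with any pivot sequence, is the case of a single block and no border.

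For the choice (2.1), combining the borders of $A_1$ and $A_1^T$ gives

$$
f(K_G)\le n+4f(A_1).
\tag{2.3}
$$

### 2.2 A bound for every sparsity pattern

We make two assumptions.

**A1.** $A$ is generic and has at most $k$ nonzeros in each column, where $k\ge3$.

**A2.** The columns of $A$ contain $d$ disjoint bases.

Assumption A2 measures the freedom of choice. The ratio $n/m$ would not do, since all the extra columns might meet a single row.

**Theorem 2.2.** *Suppose that A1 and A2 hold. Then some basis $A_1$ has a bordered factorization with at most $5kdm$ entries in its sparse factors and a border of order*

$$
h\le256k^2\,m\,d^{-1/(k-2)} .
$$

**Proof.** Put $\theta=\lfloor d^{1/(k-2)}\rfloor$ and $p=16k/\theta$. We may suppose that $p\le1$, since otherwise $h=m$ will do.

Using a transversal of each of the $d$ bases, give every row $d$ columns that meet it, with no column given twice. We say that the row *owns* these columns. We perform Gaussian elimination on an *active* matrix, which initially consists of all rows and all owned columns. Whenever a row leaves the active matrix, so do the columns that it owns. There are three operations.

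(a) Defer a row to the border.

(b) Take $b\le d$ columns whose active nonzeros lie in $b$ rows and form a nonsingular matrix, and use this matrix as a block pivot.

(c) Call a row *ready* if it owns a column with at most two active nonzeros. Pivot on the entry common to a ready row and such a column.

Operations (a) and (b) do not alter the remaining entries. Operation (c) subtracts a multiple $\mu$ of the pivot row from at most one other row, where $\mu$ depends only on the pivot column. The remaining entries are then linear forms over $\mathbb Q(\mu)$ in disjoint sets of former nonzeros, none from the pivot column. Thus there is no cancellation, the active matrix stays generic, and every active column still meets its owner. No operation increases the number of active nonzeros in a column.

*One phase.* Suppose that $m'$ rows are active. Give each a list of $\theta^{k-2}$ of its columns. We carry out $k-2$ rounds, during which some rows *fail*. At the start of round $r$, each active row that has not failed has a list of $\theta^{k-1-r}$ columns, each with at most $k+1-r$ active nonzeros.

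In a round, we first try to assign to the columns in each list distinct active rows that they meet, other than the owner. If this is impossible for some list, take a minimal subset $C$ of the list that violates Hall's condition. By minimality, $C$ meets exactly $|C|-1$ rows besides the owner, and all but one of its columns can be matched to those rows. Match the last column to the owner. The resulting square block has a transversal, so it is nonsingular, and we apply (b). We repeat this until every remaining list has distinct representatives.

Now defer each active row independently with probability $p$. For a given list, the number of columns whose representative is deferred is binomial with mean $16k\theta^{k-2-r}$. By Chebyshev's inequality, it is below half its mean with probability at most $1/(4k)$, and in that case the owner fails. Otherwise we keep $\theta^{k-2-r}$ of these columns as the new list. Each has lost an active nonzero, as required.

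After the last round, every active row that has not failed is ready. The expected number of failures is less than $m'/4$, and the expected number of deferrals is less than $kpm'$. By Markov's inequality, some outcome has at most $m'/2$ failures and at most $2kpm'$ deferrals. Fix such an outcome.

While more than $3m'/4$ rows are active, more than $m'/4$ are ready. There are at most $kdm'$ active nonzeros, so some ready row has fewer than $4kd$. Apply (c) to this row. The phase ends when at most $3m'/4$ rows are active.

*The totals.* Repeat phases until no row is active. The number of deferred rows is

$$
h\le2kpm\sum_{i\ge0}(3/4)^i=128k^2m/\theta\le256k^2md^{-1/(k-2)} .
$$

Let $M$ be the sub-matrix of $A$ formed by the pivot rows and columns. Our operations give an LU factorization of $M$. Each use of (c) contributes at most $4kd$ entries. Each use of (b) contributes at most $d$ entries for every active column of $M$ that meets the block. Such a column loses an active nonzero, so it is charged at most $k$ times. The total is at most $5kdm$.

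Finally, the pivot columns are independent and may be extended to a basis, which has the form (2.2). $\square$

**Corollary 2.3.** *Suppose that A1 and A2 hold. Then, for a suitable basis, the preconditioner (2.1) satisfies*

$$
f(K_G)=O\big(n+m^2d^{-2/(k-2)}\big).
$$

*If $d\ge m^{1-2/k}$, it can be stored and applied at cost $O(n)$.*

**Proof.** Use (2.3) and $dm\le n$. If $d\ge m^{1-2/k}$, then $m^2d^{-2/(k-2)}\le m^{2-2/k}\le dm$. $\square$

Only finitely many pivots need be nonzero, so these conclusions hold for almost all values on the given pattern.

Bordered forms and block triangular starting bases are long established in linear programming [8, 9]. Operations (a) and (c) come from structured Gaussian elimination [12, 15], where the benefit of extra equations is known empirically; see [2] for an approximate model.

The closest theorem we know is due to Dvir, Gopi, Gu and Wigderson [5, Thms. 1.9 and 1.10], from whom we take the strategy of random deletion followed by contraction. In our terms, they suppose that each row is met by $\Omega(m)$ columns that are otherwise disjoint. They obtain a triangular sub-matrix that omits $m^{1-1/(k-2)}$ rows, up to logarithmic factors. Theorem 2.2 needs no disjointness, covers every $d$ and has no logarithm, at the price of genericity. Triangular sub-matrices alone cannot give this result. A block diagonal $A$ with full generic $k$ by $kd$ blocks satisfies A1 and A2, yet has no nonsingular triangular sub-matrix of order above $m/k$.

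## 3 Lower bounds for general constraint preconditioners

### 3.1 Structural considerations

For symmetric elimination, the absence of small separators forces quadratic fill [13]. We need a version that permits off-diagonal pivots, including pivots on entries that have filled in. Our hypothesis is modelled on the tangles of Robertson and Seymour [17]. Related width arguments for diagonal pivots appear in [10], and the use of algebraic independence to exclude cancellation is standard [7].

**Theorem 3.1.** *Suppose that $K$ is nonsingular, that $w$ is a positive integer, and that certain sets of columns of $K$ are designated small, in such a way that*

*(S1) single columns, and subsets of small sets, are small;*

*(S2) every small set omits at least $w$ columns;*

*(S3) every union of two small sets is small or has surplus at least $w$.*

*Then $f(K)\ge w^2/3$.*

**Proof.** The hypotheses concern only the pattern, and an ordering that is valid for $K$ is valid for a generic matrix with that pattern. So we may take $K$ to be generic.

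Consider a bordered factorization (2.2). We may suppose that $w'=w-h>0$. We have $M=LU$, where $L$ is block diagonal and consists of the stored lower triangular factors, and $U$ is upper triangular. We shall show that $L$ has at least $w'(w'+1)/2$ nonzeros. The theorem then follows from

$$
h^2+\tfrac12(w-h)^2\ge w^2/3 .
$$

From now on, $\Gamma$ and surplus refer to $M$. A *chain* is an increasing sequence of column sets that starts at $\emptyset$ and whose successive differences are small. If a chain ends in a set that is not small, its first such member is a union of two small sets. Since only $h$ rows have been removed, (S3) gives

$$
\text{a chain whose last set is not small has a member of surplus at least } w'.
\tag{3.1}
$$

For $C\subseteq[j]$, put $\sigma_j(C)=|\Gamma(C)\cap[j]|-|C|$. This function is submodular. It is nonnegative because the leading principal sub-matrices of $M$ are nonsingular.

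*One column of $L$.* Column $j$ of $L$ is $My$, where $y=U^{-1}e_j$. Let it have $c_j$ nonzeros, and let the support of $y$ be $F\cup\{j\}$, with $F\subseteq[j-1]$. Let $W$ be the set of rows in $\Gamma(F\cup\{j\})$ at which $My$ vanishes.

For each $i\in W$, the equation $(My)_i=0$ expresses one nonzero of row $i$ rationally in terms of the other nonzeros of that row and the $|F|$ ratios $y_l/y_j$, $l\in F$. Comparing transcendence degrees gives $|W|\le|F|$. On the other hand,

$$
W\ \supseteq\ \Gamma(F\cup\{j\})\cap[j-1]\ \supseteq\ \Gamma(F)\cap[j-1],
$$

and the last set has at least $|F|$ members. The three sets are therefore equal, and

$$
\sigma_{j-1}(F)=0,\qquad
\Gamma(\{j\})\cap[j-1]\subseteq\Gamma(F),\qquad
|\Gamma(F\cup\{j\})\setminus[j-1]|=c_j .
\tag{3.2}
$$

Submodularity and nonnegativity now show that, for $C\subseteq[j-1]$,

$$
\sigma_{j-1}(C\cap F)\le\sigma_{j-1}(C)
\quad\text{and}\quad
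\sigma_{j-1}(C\cup F)\le\sigma_{j-1}(C).
\tag{3.3}
$$

*An invariant.* Call step $j$ *large* if $F\cup\{j\}$ is not small, and let $b_j$ count the large steps among the first $j$. We claim that there is a chain ending at $[j]$ on which $\sigma_j\le b_j$.

This is trivial for $j=0$. Let $(C_i)$ be such a chain for $j-1$. If step $j$ is large, append $[j]$ to the chain. This suffices because $\sigma_j(C_i)\le\sigma_{j-1}(C_i)+1$ and $\sigma_j([j])=0$. Otherwise take $\emptyset$ followed by the sets $C_i\cup F\cup\{j\}$. This is a chain, and (3.2) and (3.3) give

$$
\sigma_j(C_i\cup F\cup\{j\})\le\sigma_{j-1}(C_i\cup F)\le b_{j-1}.
$$

*Counting.* By (S2), the set of all columns of $M$ is not small. Applying (3.1) to the final chain shows that there are at least $w'$ large steps.

At a large step $j$, the sets $C_i\cap F$, followed by $F\cup\{j\}$, form a chain. By (3.2) and (3.3), every member has surplus at most $b_{j-1}+c_j$. Hence $c_j\ge w'-b_{j-1}$, by (3.1). The first $w'$ large steps therefore contribute at least $w'+(w'-1)+\dots+1$ nonzeros to $L$. $\square$

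### 3.2 Factors that contain the constraints

**Corollary 3.2.** *Suppose that $s$ and $w$ are positive integers with $s+w\le m$, and that any $j$ columns of $A$ meet at least $j+w$ rows whenever $s<j\le2s$. Let $K$ be a basis of $A$, or any nonsingular matrix with $(A\ \ 0)$ as a block row. Then $f(K)\ge w^2/3$.*

**Proof.** Fix a transversal of $K$, and mark the $m$ columns that it pairs with the rows of $A$. Call a set small if it has at most $s$ marked columns. Then (S1) and (S2) hold.

If a union $C$ of two small sets is not small, it has $j$ marked columns with $s<j\le2s$. These meet at least $j+w$ rows of $A$. The transversal pairs the other $|C|-j$ columns with distinct rows outside $A$. This proves (S3). $\square$

The corollary applies to $K_G$ for every $G$ that makes it nonsingular. It also applies to the outer factors $P^T$ and $Q$ of the decompositions $PBP^T$ and $QEQ^T$ in [4, §§3.1 and 3.5], however their free blocks are chosen.

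### 3.3 Considerations relating to eigenvalues

For positive diagonal $H$, the choice (2.1) achieves $\nu(G)\le m$. We next bound the cost of doing better. Here $G$ need not be sparse, nor agree with $H$ in any entry.

**Theorem 3.3.** *Suppose that $A$ is generic, and that $H$ is diagonal and nonsingular. Let $w$ be a positive integer such that, for any three sets of $w$ rows of $A$ (not necessarily disjoint), more than $5m$ columns meet all three. Then every admissible $G$ with $\nu(G)\le m-3w$ has $f(K_G)\ge w^2/3$.*

**Proof.** For $S\subseteq[n]$, let $\rho(S)$ be the rank of the columns of $A$ indexed by $S$.

Consider a set $C$ of columns of $K_G$, with surplus $\sigma$. Let $Y\subseteq[n]$ and $C_2\subseteq[m]$ index its members in the two block columns. Let $X\subseteq[n]$ index the rows in the first block that $C$ does *not* meet, and let $V\subseteq[m]$ index the rows in the second block that it does meet. Then $G_{XY}=0$, $\rho(Y)\le|V|$ and $\rho(X)\le m-|C_2|$. Hence

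$$
\sigma=n-|X|+|V|-|Y|-|C_2|\ \ge\ n-m-|X|-|Y|+\rho(X)+\rho(Y).
\tag{3.4}
$$

Put $Z=X\cap Y$. Since $G_{ZZ}=0$ and $G$ is admissible, no nonzero null vector of $A$ is supported on $Z$. Thus $|Z|\le m$.

For null vectors $x$ and $y$ of $A$, supported on $X$ and $Y$ respectively,

$$
x^T(H-G)y=x_Z^TH_{ZZ}\,y_Z ,
$$

and this bilinear form has rank at most $\nu(G)$. The restrictions $x_Z$ form a space of dimension $|Z|-\rho(X)+\rho(X\setminus Z)$, and similarly for $y_Z$. As $H_{ZZ}$ is nonsingular, Sylvester's rank inequality gives

$$
\nu(G)\ \ge\ |Z|-\rho(X)-\rho(Y)+\rho(X\setminus Z)+\rho(Y\setminus Z).
\tag{3.5}
$$

The set $[n]\setminus Y$ consists of $X\setminus Z$ and $n-|X\cup Y|$ other indices. Adding (3.4) and (3.5) therefore gives

$$
\rho([n]\setminus Y)+\rho(Y\setminus Z)\ \le\ m+\nu(G)+\sigma .
\tag{3.6}
$$

Now call $C$ small if some set of $w$ rows of $A$ is met by at most $2m$ of the columns indexed by $Y$. Condition (S1) is immediate. Condition (S2) holds because more than $5m$ columns meet any such set of rows.

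To check (S3), let $C$ be a union of two small sets, with corresponding row sets $W_1$ and $W_2$, and suppose that $\sigma<w$. By (3.6), $\rho(S)\le m-w$ for $S=[n]\setminus Y$ or for $S=Y\setminus Z$. Since $A$ is generic, König's theorem shows that at most $m-w$ rows and columns cover the nonzeros in the columns $S$. Hence some set $W_3$ of $w$ rows is met by at most $m$ columns of $S$.

If $S=[n]\setminus Y$, then at most $2m+2m+m$ columns of $A$ meet all of $W_1$, $W_2$ and $W_3$, contrary to hypothesis. So $S=Y\setminus Z$. Then at most $m+|Z|\le2m$ columns of $Y$ meet $W_3$, and $C$ is small. Theorem 3.1 now applies. $\square$

## 4 Random constraints

Let $n=dm$ and $A=(B_1\ \cdots\ B_d)$, where each $B_i$ is $m$ by $m$ with a nonzero diagonal. Each column has $k-1$ further nonzeros, in distinct rows chosen uniformly at random and independently of the other columns. A row owns the $d$ columns whose diagonal entry it contains. If the values are generic, A1 and A2 hold.

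We fix $k\ge3$ and suppose that $d\le m^{1-2/k}$, since Corollary 2.3 gives linear cost for larger $d$. "With high probability" means with probability tending to one as $m\to\infty$. We put

$$
t=m\,d^{-1/(k-2)}\quad\text{and}\quad g=t/\ln(2d),
$$

and note that $t\ge m^{1-1/k}$.

### 4.1 Expansion

**Lemma 4.1.** *With high probability, $A$ satisfies the hypothesis of Corollary 3.2 for some $w=\Omega(g)$. With high probability, it also satisfies the condition on three sets of rows in Theorem 3.3 for every $w\ge3md^{-1/3}+2$.*

**Proof.** Take $s=\lfloor t/(3e^3)\rfloor$ and $w=\lfloor s/(2\ln(e^2m/s))\rfloor=\Omega(g)$. Let $s<j\le2s$, and put $v=j+w\le3s$. The probability that some $v$ rows contain all the nonzeros of some $j$ columns is at most

$$
\binom mv\binom{dv}{j}\Big(\frac vm\Big)^{(k-1)j}
\le\Big(\frac{e^2m}{v}\Big)^{w}\Big(e^2(v/t)^{k-2}\Big)^{j}
\le e^{s/2-j}.
$$

The sum over $j$ tends to zero, which proves the first statement.

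For the second, it suffices to treat the least permitted $w$. Fix three sets of $w$ rows. The first owns $dw$ columns, each of which independently meets the other two with probability at least $(w-2)^2/m^2$. The expected number that do so is at least $27m$. By Chernoff's inequality, the number is at most $5m$ with probability at most $e^{-8m}$. There are at most $8^m$ triples of sets. $\square$

### 4.2 A nearly triangular basis

Suppose that we *place* the rows one at a time. Each row either goes into the border, or receives a *pivot column* that meets it and otherwise meets only rows already placed. The rows outside the border and their pivot columns then form a triangular matrix $T$ with nonzero diagonal.

A border row has level zero. Any other row has level one more than the highest level among the other rows of its pivot column. The *depth* is the highest level that occurs.

The following construction adapts the doubling argument of Feige, Krivelevich and Reichman [6] for contagious sets in random graphs, which is the source of the logarithmic saving. We also control the depth.

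**Lemma 4.2.** *With high probability, all rows can be placed with a border of order $O(g)$ and depth $O((\ln 2d)^{3/4})$.*

**Proof.** We may suppose that $d$ exceeds a large constant depending on $k$, since otherwise every row may go into the border.

*A Poisson model.* Let each row own a Poisson number of random columns, with mean $d/2$. The numbers of columns having the various $k$-element supports are then independent Poisson variables with mean $p=\frac12dm/\binom mk$.

Couple the two models so that the only columns missing from $A$ are those after a row's $d$-th. Their number has mean and variance at most $me^{-\Omega(d)}$, so with high probability it is at most $g$. A row whose pivot column is missing may be moved to the border. It thus suffices to treat the Poisson model. Put

$$
\tau=m\Big(\tbinom k2d\Big)^{-1/(k-2)}=\Theta(t),\qquad
\Lambda=\ln(m/\tau)=\Theta(\ln d),\qquad
J=\lceil\log_2\ln d\rceil .
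$$

*Growing trees.* We place nested sets $V_1\subset\dots\subset V_{J+1}$, of sizes $z_j=\lfloor2^{j-J-1}\tau\rfloor$ for $j\le J$ and $z_{J+1}=z_J+\lceil8k\tau\rceil$. All of $V_1$ goes into the border.

Let $V_0=\emptyset$, and let $\mathcal G_0$ be the empty graph on the $m$ rows. Given $V_j$, form $\mathcal G_j$ by adding edges to $\mathcal G_{j-1}$. Join $u,v\notin V_j$ if some column has support $\{u,v\}\cup S$ with $S\subseteq V_j$ and $S\not\subseteq V_{j-1}$. Join each pair that meets $V_j$ with the same probability, using an independent coin.

No support is inspected twice. Thus $\mathcal G_j$ is a binomial random graph with edge probability

$$
\pi=1-\exp\Big(-p\tbinom{z_j}{k-2}\Big)=(1+o(1))\,2^{-(k-2)i}/m,
\qquad\text{where } i=J+1-j .
$$

Each of its edges outside $V_j$ comes from a column whose other rows lie in $V_j$.

Let $\ell=\lfloor\Lambda/(2ki)\rfloor$, and let $\xi$ count the components of $\mathcal G_j$ that are trees with $\ell$ vertices and radius at most $\ell^{2/3}$. The height of a uniform rooted labelled tree, divided by $\sqrt\ell$, has a limiting distribution [16]. Since $\ell$ is large, at least half of the $\ell^{\ell-2}$ labelled trees have the required radius. Hence

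$$
\mathbb E\xi\ \ge\ \tfrac12\binom m\ell\ell^{\ell-2}\pi^{\ell-1}(1-\pi)^{\ell m}
\ \ge\ \frac{m}{2\ell^2}\,e^{-ki\ell}
\ \ge\ \frac{\tau e^{\Lambda/2}}{2\Lambda^2}\ \ge\ 20k\tau .
$$

Distinct components are disjoint, so $\mathbb E\,\xi(\xi-1)\le(\mathbb E\xi)^2(1-\pi)^{-\ell^2}$. By Chebyshev's inequality, $\xi\ge10k\tau$ except with probability $O(m^{-1/2})$. With high probability this holds at all $J$ stages.

At most $\tau$ of these trees meet $V_j$. Choose $\lceil(z_{j+1}-z_j)/\ell\rceil$ of the others. Put a central vertex of each in the border, and place the remaining vertices outwards along the edges, stopping when $z_{j+1}$ rows have been placed. Over all stages, the number of border rows is

$$
z_1+O\Big(J+\sum_{i\ge1}2^{-i}\,i\,\tau/\Lambda\Big)=O(g),
$$

and the depth is $O(J\Lambda^{2/3})$.

*Placing the rest.* Let $W_0=V_{J+1}\setminus V_J$. Given $W_r$, inspect the supports that consist of $k-1$ rows of $W_r$ and one unplaced row. These supports avoid $V_J$, and the sets $W_r$ will be disjoint, so none has been inspected before. Each unplaced row therefore independently finds a pivot column with probability $1-e^{-\alpha}$, where

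$$
\alpha=p\binom{|W_r|}{k-1}
=(1+o(1))\frac{\tau}{(k-1)m}\Big(\frac{|W_r|}{\tau}\Big)^{k-1}
\ge\frac{|W_r|^2}{k\tau m}.
$$

Suppose that at least $m/2$ rows are unplaced. By Chernoff's inequality, except with probability $e^{-\Omega(\tau)}$, we can place a new set $W_{r+1}$ of size

$$
\min\big(\lceil|W_r|^2/(4k\tau)\rceil,\ \lfloor m/5\rfloor\big).
$$

The ratio $|W_r|/(4k\tau)$ starts at 2 or more, and is at least squared at every step until the size reaches $\lfloor m/5\rfloor$. This takes $O(\ln\Lambda)$ steps. Before each of them at most $z_J+2m/5\le m/2$ rows have been placed, as we supposed.

Finally, inspect once more using the set of size $\lfloor m/5\rfloor$. Now $\alpha=\Omega(d)$, so with high probability all but $g$ of the unplaced rows find a pivot column. Put the exceptions in the border. The total depth is $O(J\Lambda^{2/3}+\ln\Lambda)=O((\ln d)^{3/4})$. $\square$

### 4.3 The cheapest preconditioners

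**Theorem 4.3.** *Suppose that $k\ge3$ is fixed, that $2\le d\le m^{1-2/k}$, and that $A$ has the random pattern above and generic values. Then, with high probability, the following hold.*

*(i) The least value of $f(A_1)$ over all bases is $\Theta(g^2)$.*

*(ii) The least value of $f(K)$ over all nonsingular $K$ of order $n+m$ with block row $(A\ \ 0)$ is $\Theta(n+g^2)$. This order is attained by the implicit preconditioner (2.1), for a suitable basis.*

*(iii) For every diagonal positive-definite $H$ and every integer $q$ with $10md^{-1/3}\le q\le m$,*

$$
\min\{f(K_G):\ G\text{ admissible},\ \nu(G)\le m-q\}=\Theta(n+g^2+q^2).
$$

**Proof.** The lower bounds $\Omega(g^2)$ follow from Lemma 4.1 and Corollary 3.2. The lower bounds $n$ hold because $f(K)$ is at least the order of $K$. In (iii), $w=\lfloor q/3\rfloor$ is at least $3md^{-1/3}+2$ for large $m$. Lemma 4.1 and Theorem 3.3 then give the lower bound $\Omega(q^2)$.

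Lemma 4.2 supplies a triangular $T$ of order $m-h$, with $h=O(g)$. Extend its columns to a basis. Then $f(A_1)\le m+h^2=O(g^2)$, since $m=O(g^2)$ in this range. This proves (i), and (2.3) gives (ii).

For the upper bound in (iii), pass if necessary to a principal sub-matrix of $T$, so that $h\ge q$ and $h=O(g+q)$. Obtain $G$ from $H$ by setting to zero the $m-h$ diagonal entries that correspond to the columns of $T$. These columns are independent, so $G$ is admissible, and $\nu(G)\le m-h$. Put in the border of $K_G$ the $h$ rows and columns belonging to the constraints outside $T$. What remains is a permuted nonsingular triangular matrix. Hence $f(K_G)\le n+m+h^2$. $\square$

Thus Corollary 2.3 is best possible to within a factor $O(\ln^2d)$, even when every other constraint preconditioner is allowed to compete.

For $d\ge1000$, taking $q=m$ and $H=G$ in (iii) shows that every positive diagonal $G$, including $G=I$, has $f(K_G)=\Omega(m^2)$. When $k=3$ and $d=\lfloor m^{1/3}\rfloor$, for example, these explicit factorizations need $\Omega(n^{3/2})$ entries, while a suitable implicit one needs $O(n)$.

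Some restriction on the values is needed in Theorem 2.2. With $d=1$, Lemma 4.1 and Corollary 3.2 give a square matrix $B$ with $f(B)=\Omega(m^2)$. The matrix $(B\ \cdots\ B)$ has many disjoint bases, but every basis is a column permutation of $B$.

### 4.4 The size of the reduced-space basis

A basis of maximum volume has $|R_{ij}|\le1$ by Cramer's rule, so that $\|R\|_1\le m$. For random patterns with well-scaled entries, a cheap basis can satisfy a bound of the same order.

**Theorem 4.4.** *Suppose that $k$ and $d$ are as in Theorem 4.3, and fix $\beta\ge1$. With high probability the random pattern has the following property. Every full-rank $A$ with this pattern, whose nonzeros have moduli in $[1,\beta]$, has a basis with $f(A_1)=O(g^2)$ and $\|R\|_1=O(m)$. The second constant depends on $\beta$ as well as $k$.*

**Proof.** Take $T$ from Lemma 4.2, with border $h$ and depth $\delta$. Write $T=(I-E)D$, where $D$ is the diagonal of $T$. Then $\|E\|_1\le(k-1)\beta$ and $E^\delta=0$, so $\|T^{-1}\|_1\le(k\beta)^\delta$.

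Choose the other $h$ basic columns to maximize $|\det A_1|$. As before, $f(A_1)\le m+h^2$. By Cramer's rule, the $h$ corresponding entries in each column of $R$ have modulus at most one. The remaining entries are obtained by applying $T^{-1}$ to a vector of 1-norm at most $k\beta(h+1)$. Hence

$$
\|R\|_1\le h+(k\beta)^{\delta+1}(h+1)\le g\exp\big(O((\ln2d)^{3/4})\big)=O(m).\qquad\square
$$

## 5 Comments and conclusions

For generic constraints with short columns, many disjoint bases guarantee a cheap one, whatever the sparsity pattern. For random patterns, the simplest implicit factorization of [4] is, with a suitable basis, within a constant factor of the cheapest constraint preconditioner. If in addition $H$ is positive diagonal and $d\to\infty$, then no admissible preconditioner with factors of size $o(m^2)$ lowers the bound of $m$ non-unit eigenvalues by a fixed proportion.

These results are asymptotic. We have not optimized the constants, and we report no numerical experiments. Theorem 2.2 says nothing about conditioning. The lower bounds concern the factorizations of Section 2.1, and do not cover methods that exploit cancellation or use inner iterations. Theorem 4.3(iii) counts non-unit eigenvalues, and so is not a lower bound on the number of iterations.

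Two gaps remain. The worst case under A1 and A2 is determined only to within a factor $O(\ln^2d)$. Also, for $k\le5$ we have not settled the trade-off in Theorem 4.3(iii) when $q$ lies between $g$ and $10md^{-1/3}$. For $k\ge6$ this second gap does not arise, since then $md^{-1/3}=O(g)$.
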